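# A Short Proof of the Minimax Bound for Rank-1 Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the estimation of a positive rank-one matrix from arbitrarily perturbed entries. The main theorem of Hendrickx, Olshevsky and Saligrama bounds the error of a weighted log least square algorithm for this problem. We give a short, self-contained proof of it, with the same hypotheses and constants, that never solves the least square problem: evaluating the objective at the true matrix is enough. The same argument gives a sharper bound and covers constrained estimators with no closed form. We also give direct proofs of the matching lower bound and of the guarantee for their Markov chain algorithm, without the perturbation theorems used originally.

## 1 Introduction

We study the recovery of a positive rank-one matrix $A^0$ from a set $\Omega$ of corrupted entries, with no probabilistic model for the set or for the corruption. Hendrickx, Olshevsky and Saligrama [1] proposed to fit the logarithms of these entries by weighted least squares. Their main accuracy result [1, Theorem 1] bounds the Frobenius error of this estimate, and they showed that the bound is asymptotically optimal for small disturbances, constant included.

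Their proof starts from the explicit solution of the least square problem. It expresses the squared logarithmic error of each entry as a quadratic form on $\mathbb R^{|\Omega|}$. It then computes the top eigenvalue of such a form twice, once for a single entry and once for a weighted sum over all entries.

We show that this error formula is unnecessary. The true matrix fits the data well, and this alone confines it to an ellipsoid centered at the estimate. The eigenvalue and the resistance in the theorem measure the size of that ellipsoid in two norms. Appendix A.1 contains the entire proof. The remaining results are complements, and that proof does not depend on them.

### 1.1 Motivating Example: The Linear Problem

Suppose we know that $\|Xv^0-b\|_2\le\varepsilon$, where $X$ has full column rank, and let $\hat v$ be the least square solution. Pythagoras' theorem gives

$$\|Xv-b\|_2^2=\|X\hat v-b\|_2^2+\|X(v-\hat v)\|_2^2 ,$$

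so the candidates for $v^0$ form an ellipsoid centered at $\hat v$. In any norm, the error of $\hat v$ is at most the radius of this ellipsoid. No estimate does better in the worst case, because both ends of a diameter are candidates. Appendices A and B carry these two observations through the logarithm.

## 2 Related Work

The closest work is [1], to which both algorithms and the original forms of all three theorems below are due. We know of no other proof of its main theorem. From that proof we keep the mean value inequalities for the exponential, and the use of an entrywise bound to return from logarithms to entries. The quadratic-form calculation that we remove also appears in the same authors' work on pairwise comparisons [2].

Király and Theran [3] had earlier constructed minimum-variance estimates of rank-one matrices in logarithmic coordinates. Cosse and Demanet [4] obtained stable recovery by semidefinite programming. Chen, Xi and Yu [5] related least squares to electrical flows for additive matrices under random noise.

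Our tools are classical, and the contribution lies in their application to [1]. The picture in Section 1.1 is standard in estimation under bounded noise, see e.g. [6]. Bounding an error first in a Laplacian seminorm is the approach of Shah et al. [7] to pairwise comparisons.

The second algorithm of [1] is modeled on Rank Centrality [8], and is analyzed there through a perturbation theorem from [9]. We use instead a direct argument of Davis–Kahan type, close in spirit to [10, Theorem 8].

## 3 Problem Statement

Let $I_x$ and $I_y$ be disjoint sets indexing the $m$ rows and $n$ columns of a **positive rank-1 matrix** $A^0$. We can write $A^0_{ij}=e^{v^0_i-v^0_j}$ for some $v^0\in\mathbb R^{I_x\cup I_y}$. The data are

$$A^R_{ij}=A^0_{ij}+\Delta_{ij},\qquad (i,j)\in\Omega\subset I_x\times I_y ,$$

and we set $\Delta_{ij}=0$ outside $\Omega$. Throughout, $i$ ranges over $I_x$, $j$ ranges over $I_y$, and $\mathbf 1$ is the all-ones vector. We work under the conditions that hold in [1] after pre-processing.

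**Assumption 1.** *The edges in $\Omega$ form a connected graph on $I_x\cup I_y$, and all revealed entries $A^R_{ij}$ are positive.*

## 4 The weighted log-least square algorithm

### 4.1 Algorithm Description

The algorithm finds a minimizer $\hat v$ of

$$F(v)=\sum_{(i,j)\in\Omega}(A^R_{ij})^2\,\big(v_i-v_j-\log A^R_{ij}\big)^2$$

and returns $\hat A_{ij}=e^{\hat v_i-\hat v_j}$. Equation (3) of [1] is a formula for such a minimizer, which we will not need.

### 4.2 Accuracy Results

Define the symmetric Laplacians $L$ and $K$, denoted $L_{W^R}$ and $K_{W^0}$ in [1], by

$$u^TLu=\sum_{(i,j)\in\Omega}(A^R_{ij})^2(u_i-u_j)^2,\qquad u^TKu=\sum_{i,j}(A^0_{ij})^2(u_i-u_j)^2 .$$

With $\dagger$ the pseudo-inverse and $\mathbf e_k$ the coordinate vectors, let

$$\lambda=\lambda_{\max}(KL^\dagger),\qquad R=\max_{i,j}\,(\mathbf e_i-\mathbf e_j)^TL^\dagger(\mathbf e_i-\mathbf e_j).$$

Thus $R$ is the largest resistance distance between a row and a column, denoted $R_{W^R,\max}$ in [1].

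**Theorem 1** ([1, Theorem 1]). *Let $c\ge1$ be such that $\Delta_{ij}\le(c-1)A^0_{ij}$ on $\Omega$. Then*

$$\|\hat A-A^0\|_F^2\le c^2\lambda\,\|\Delta\|_F^2\;e^{2c\sqrt R\,\|\Delta\|_F}.$$

The proof also shows that $c$ can be replaced by a quantity of order $\log c$.

**Corollary 1.** *Let $\kappa=\frac{c\log c}{c-1}\le1+\log c$, with $\kappa=1$ when $c=1$. Under the same hypothesis,*

$$\|\hat A-A^0\|_F\le\sqrt{\lambda/R}\,\Big(e^{\kappa\sqrt R\,\|\Delta\|_F}-1\Big).$$

Since no formula for $\hat v$ is used, constraints can be added.

**Corollary 2.** *Both bounds remain true when $\hat v$ minimizes $F$ over a convex set containing $v^0$. If all $A^0_{ij}$ and $A^R_{ij}$ lie in $[\rho^{-1},\rho]$ and this set is $\{v:|v_i-v_j|\le\log\rho\ \ \forall i,j\}$, then moreover*

$$\|\hat A-A^0\|_F\le\rho^4\sqrt\lambda\,\|\Delta\|_F .$$

## 5 The fundamental lower bound

The next result is a non-asymptotic form of [1, Theorem 2]. Note that $L$ and $R$ depend only on the data, while $\lambda$ and $\Delta$ also depend on $A^0$.

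**Theorem 2.** *Suppose that $A^R$ agrees on $\Omega$ with a positive rank-1 matrix $A$. For each $t>0$ there are positive rank-1 matrices $A^+,A^-$ such that every matrix $\hat A$ satisfies*

$$\|\hat A-A^0\|_F^2\ge e^{-4t\sqrt R}\,\lambda\,\|\Delta\|_F^2$$

*for at least one choice of $A^0\in\{A^+,A^-\}$. Both choices satisfy $te^{-t\sqrt R}\le\|\Delta\|_F\le te^{t\sqrt R}$ and tend to $A$ as $t\to0$.*

As $t\to0$, the right-hand side is $\lambda\|\Delta\|_F^2-O(\|\Delta\|_F^3)$, which matches Theorem 1 to leading order.

The side information allowed in [1] does not help an algorithm. An admissible set with $A$ in its interior contains both $A^\pm$ for small $t$. Likewise, once $e^{2t\sqrt R}\le1+\epsilon$, a bound exceeding $(1+\epsilon)\|\Delta\|_F$ for one choice is valid for both.

## 6 The stationary distribution-based algorithm

### 6.1 Algorithm

Suppose now that positive lower and upper bounds on the entries of $A^0$ are known. After clipping the data and rescaling as in [1, Appendix C], all $A^0_{ij}$ and $A^R_{ij}$ lie in a known interval $[\rho^{-1},\rho]$. Let $N=m+n$, and let $M^R$ be the Markov generator whose nonzero off-diagonal entries are

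$$M^R_{ij}=\frac1{1+A^R_{ij}},\qquad M^R_{ji}=\frac{A^R_{ij}}{1+A^R_{ij}},\qquad(i,j)\in\Omega .$$

The algorithm computes the stationary distribution $\pi^R$ of $M^R$. It projects each entry onto $[\rho^{-2}/N,\rho^2/N]$ to obtain $\hat\pi$, and returns $\hat A_{ij}=\hat\pi_i/\hat\pi_j$.

### 6.2 Accuracy Results

Let $M^0$ be the generator built in the same way from $A^0$, and let $\gamma$ be the smallest nonzero eigenvalue of $-M^0$. Let $d\le\sqrt N\|\Delta\|_F$ be the largest absolute row or column sum of $\Delta$.

**Theorem 3.** *This estimate satisfies*

$$\|\hat A-A^0\|_F\le\sum_{i,j}|\hat A_{ij}-A^0_{ij}|\le\sqrt5\,N^2\rho^{7/2}\,\frac d\gamma .$$

This implies [1, Theorem 4], whose bound is $3N^2\rho^4\log(2\rho\sqrt N)\,d/\gamma$, and removes its logarithmic factor.

## 7 Discussion and Conclusions

The proof of Theorem 1 uses the mean value theorem, the Rayleigh quotient, and the expansion of a quadratic function at its minimum. The error formula of [1, Lemma A.1] and the two eigenvalue computations on $\mathbb R^{|\Omega|}$ in [1, Propositions A.1 and A.2] disappear, together with the incidence matrix. The lower bound no longer needs analytic perturbation theory, and the Markov chain bound no longer needs an external perturbation theorem. We have not revisited the explicit examples of [1, Theorem 3].

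Section 7 of [1] asks for a method that is optimal for small disturbances and avoids the large factors that arise for larger ones. Corollary 2 provides one through a convex quadratic program. We do not claim that this program can be solved in near-linear time.

## A Accuracy proofs for the log least square algorithm

### A.1 Theorem 1

The mean value theorem gives, for every real $x$,

$$|x|\min(1,e^x)\le|e^x-1|\le|x|\max(1,e^x).\tag{1}$$

We also use the standard variational meaning of $\lambda$ and $R$, proved here for completeness.

**Lemma A.1.** *We have $\lambda=\max\{u^TKu:u^TLu=1\}$. For all $u,i,j$,*

$$u^TKu\le\lambda\,u^TLu,\qquad(u_i-u_j)^2\le R\,u^TLu .$$

*Proof.* Let $S=(L^\dagger)^{1/2}$. Nothing changes when a multiple of $\mathbf 1$ is added to $u$, and $\mathbf 1$ spans $\ker L$ by connectivity. So we may write $u=Sw$ with $w\perp\mathbf 1$, and then $u^TLu=\|w\|_2^2$. Over such unit vectors $w$, the maximum of $w^TSKSw$ is $\lambda_{\max}(SKS)=\lambda_{\max}(KS^2)=\lambda$. Cauchy–Schwarz gives $((\mathbf e_i-\mathbf e_j)^TSw)^2\le R\|w\|_2^2$. □

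*Proof of Theorem 1.* For $(i,j)\in\Omega$, apply the left inequality of (1) with $e^x=A^0_{ij}/A^R_{ij}\ge1/c$. It gives $A^R_{ij}|\log(A^0_{ij}/A^R_{ij})|\le c|\Delta_{ij}|$, and hence $F(v^0)\le c^2\|\Delta\|_F^2$.

Let $u=\hat v-v^0$. The expansion of the quadratic function $F\ge0$ at its minimizer $\hat v$ has no linear term, so

$$u^TLu=F(v^0)-F(\hat v)\le c^2\|\Delta\|_F^2 .\tag{2}$$

By Lemma A.1, every $|u_i-u_j|$ is then at most $s=c\sqrt R\|\Delta\|_F$. Since $\hat A_{ij}=A^0_{ij}e^{u_i-u_j}$, the right inequality of (1), Lemma A.1 and (2) yield

$$\|\hat A-A^0\|_F^2=\sum_{i,j}(A^0_{ij})^2\big(e^{u_i-u_j}-1\big)^2\le e^{2s}\,u^TKu\le e^{2s}\lambda\,c^2\|\Delta\|_F^2 .\qquad\square$$

### A.2 Corollary 1

Replace (1) by the identity $|e^x-1|=|x|\varphi(x)$, where $\varphi(x)=\int_0^1e^{\tau x}d\tau$ is positive and increasing. Since $\varphi(-\log c)=1/\kappa$, inequality (2) holds with $\kappa$ in place of $c$. Hence $|u_i-u_j|\le s$ for $s=\kappa\sqrt R\|\Delta\|_F$, and the last step becomes

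$$\|\hat A-A^0\|_F\le\varphi(s)\sqrt\lambda\,\kappa\|\Delta\|_F=\sqrt{\lambda/R}\,(e^s-1).\qquad\square$$

### A.3 Corollary 2

The segment from $\hat v$ to $v^0$ is feasible, so the linear term $\nabla F(\hat v)^T(v^0-\hat v)$ is nonnegative. The equality in (2) therefore becomes "$\le$", which is all that the two proofs use.

In the second claim, $c=\rho^2$ is admissible and $e^{u_i-u_j}=\hat A_{ij}/A^0_{ij}\le\rho^2$. By (1), we may replace $e^s$ by $\rho^2$ in the last line of the proof of Theorem 1. □

## B Lower bound: proof of Theorem 2

We use the two-point argument of [1], with exponential perturbations in place of linear ones. Let $K_A$ and $\lambda_A$ be the values of $K$ and $\lambda$ for $A^0=A$. Lemma A.1 provides $\zeta$ with $\zeta^TL\zeta=1$ and $\zeta^TK_A\zeta=\lambda_A$. Set

$$h_{ij}=t(\zeta_i-\zeta_j),\qquad A^\pm_{ij}=A_{ij}e^{\pm h_{ij}},\qquad s=t\sqrt R .$$

The matrices $A^\pm$ are positive, have rank one, and tend to $A$ as $t\to0$. Lemma A.1 gives $|h_{ij}|\le s$.

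Take either of them as $A^0$. Since $\sum_\Omega A_{ij}^2h_{ij}^2=t^2$, inequality (1) gives $te^{-s}\le\|\Delta\|_F\le te^s$. Since $A^0_{ij}\le e^sA_{ij}$, the variational formula for $\lambda$ gives $\lambda\le e^{2s}\lambda_A$.

Finally, $|e^h-e^{-h}|\ge2|h|$ implies $\|A^+-A^-\|_F\ge2t\sqrt{\lambda_A}$. By the triangle inequality, one of the two choices satisfies

$$\|\hat A-A^0\|_F^2\ge t^2\lambda_A\ge e^{-4s}\lambda\|\Delta\|_F^2 .\qquad\square$$

## C Accuracy proof for the stationary distribution-based algorithm

Let $\pi^0$ be the probability vector proportional to $(e^{v^0_k})_k$, so that $\pi^0_i/\pi^0_j=A^0_{ij}$. Then $\pi^0_iM^0_{ij}=\pi^0_jM^0_{ji}$. Thus $-M^0$ is self-adjoint and positive semidefinite for the inner product $\langle f,g\rangle=\sum_k\pi^0_kf_kg_k$, and its kernel is spanned by $\mathbf 1$. We write $\|\cdot\|$ for the associated norm.

**Proposition C.1.** $\|\pi^R-\pi^0\|_1\le\sqrt{5\rho}\;d/\gamma$.

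*Proof.* Let $f_k=\pi^R_k/\pi^0_k$ and $g=f-\mathbf 1$. Then $\langle g,\mathbf 1\rangle=0$ and $\|f\|^2=1+\|g\|^2$. Using $(\pi^0)^TM^0=(\pi^R)^TM^R=0$, we get

$$\gamma\|g\|^2\le-\langle g,M^0g\rangle=(\pi^R)^T(M^R-M^0)g=\sum_{(i,j)\in\Omega}\frac{\Delta_{ij}(\pi^R_i+\pi^R_j)(g_i-g_j)}{(1+A^0_{ij})(1+A^R_{ij})}.\tag{3}$$

Write $[f]_{ij}=(\pi^0_if_i^2+\pi^0_jf_j^2)^{1/2}$, and similarly for $g$. Cauchy–Schwarz, applied to each factor, gives

$$(\pi^R_i+\pi^R_j)\,|g_i-g_j|\le\sqrt{(\pi^0_i+\pi^0_j)\Big(\frac1{\pi^0_i}+\frac1{\pi^0_j}\Big)}\;[f]_{ij}[g]_{ij}=\frac{1+A^0_{ij}}{\sqrt{A^0_{ij}}}\,[f]_{ij}[g]_{ij}.$$

Moreover $\sum_\Omega|\Delta_{ij}|[f]_{ij}^2\le d\|f\|^2$, and the same holds for $g$. So (3), the bound $A^0_{ij}\ge\rho^{-1}$ and Cauchy–Schwarz imply

$$\gamma\|g\|^2\le\sqrt\rho\sum_\Omega|\Delta_{ij}|\,[f]_{ij}[g]_{ij}\le\sqrt\rho\,d\,\|f\|\,\|g\| ,$$

and therefore $\|g\|/\|f\|\le\sqrt\rho\,d/\gamma$.

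The distance $\eta=\|\pi^R-\pi^0\|_1=\sum_k\pi^0_k|g_k|$ is at most $\min(2,\|g\|)$. Hence $\eta^2\|f\|^2=\eta^2+\eta^2\|g\|^2\le5\|g\|^2$, which proves the claim. □

*Proof of Theorem 3.* Because $\pi^0_i/\pi^0_j\in[\rho^{-1},\rho]$ for every row $i$ and column $j$, any two entries of $\pi^0$ have ratio at most $\rho^2$. Their average is $1/N$, so they lie in $[\rho^{-2}/N,\rho^2/N]$. The projection therefore cannot increase the error, and $\delta=\hat\pi-\pi^0$ satisfies $\|\delta\|_1\le\|\pi^R-\pi^0\|_1$. Now

$$|\hat A_{ij}-A^0_{ij}|=\frac{|\delta_i-A^0_{ij}\delta_j|}{\hat\pi_j}\le N\rho^3\big(|\delta_i|+|\delta_j|\big).$$

The sum over all $i,j$ is at most $N^2\rho^3\|\delta\|_1$, and Proposition C.1 completes the proof. □
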